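\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\normalsize\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}
\newcommand{\err}{\operatorname{err}}
\newcommand{\herr}{\widehat{\operatorname{err}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{A\arabic{theoremA}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
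\algrenewcommand\algorithmicensure{\textbf{Output:}}

\begin{document}

{\LARGE\noindent Minimax Learning Bounds for Unsupervised\\ Domain Adaptation with Extra Features\par}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}{\bf Abstract}\end{center}
In domain adaptation with extra features, labels are observed only in the source domain, and some features are observed only in the target domain. Aritake and Hino transfer the labels by optimal transport (OT) and bound the target error in terms of the Wasserstein distance between the estimated and true target distributions. That distance is left uncontrolled, and the transferred labels are treated as independent. In this paper, we derive a learning bound that holds for all data-dependent transport plans simultaneously. The uncontrolled distance is replaced by a source--target discrepancy, a label-free crossing index of the models, and an explicit sampling error. The crossing index drops out for models that are monotone in the extra feature. When the model is a known score plus an unknown Lipschitz function of the $d$ common features, and the domains are related by a Lipschitz OT map, one OT problem followed by one convex program attains error $2\varepsilon+O(N^{-1/d})$ for $d\ge5$. Here, $\varepsilon$ is the error of the best model and $N$ is the smaller sample size. We prove that no method improves the factor $2$ or, apart from a logarithm, the rate, even when the best model is one of two known affine functions.

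\section{Introduction}
A supervised learner needs labeled examples that contain every feature it is going to use. This requirement fails when, for example, a sensor is added to a device after the labeled data have been collected. The labeled source data then contain only the common features $x$, whereas the unlabeled target data contain both $x$ and the extra features $z$. The distribution of $x$ may also have drifted. A label and an extra feature are never observed together, and yet the model $f(x,z)$ should exploit their relation.

\citet{AH} approached this problem by optimal transport (OT). For a ball of radius $a$ in a reproducing kernel Hilbert space (RKHS), their main theorem states that, with probability at least $1-\delta$, the trained model satisfies
\begin{align}
\err_T(\hat f)\le{}&\herr_{\hat T}(\hat f)+2\err_T(f_0)+\frac{2ka\Lambda}{\sqrt{N_t}}+(L_0+ka\Lambda)\sqrt{\frac{\ln(1/\delta)}{N_t}}\nonumber\\
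&+W(\cP_{\hat T},\cP_T)+kM\phi(\lambda).\label{eq:AH}
\end{align}
Here, $f_0$ is the best model, $\cP_{\hat T}$ is the target distribution with estimated labels, and $kM\phi(\lambda)$ comes from a probabilistic transfer Lipschitzness assumption. The other constants are defined in Section~\ref{sec:bound}.

Equation~\eqref{eq:AH} does not tell us whether adaptation succeeds. The Wasserstein distance $W(\cP_{\hat T},\cP_T)$ measures how wrong the transferred labels are, and nothing bounds it. Moreover, the proof regards these labels as an independent sample from a fixed distribution, although each of them depends on both datasets. Aritake and Hino leave open an analysis in terms of a source--target discrepancy, the conditions for success, and the choice of their balancing parameter. They conjecture that linearity of the decision boundary in $z$ is important.

Our contributions are as follows.
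\begin{enumerate}
\item We prove a learning bound with the same leading terms as Eq.~\eqref{eq:AH}, valid for all transport plans and models at once (Theorem~\ref{thm:main}). It contains a source--target discrepancy and needs neither independent transferred labels nor transfer Lipschitzness. It yields a convergence rate and a choice of the balancing parameter for the objective of Aritake and Hino (Corollary~\ref{cor:jdot}).
\item We show that distribution-free success depends on whether the models cross each other as functions of $z$. Monotonicity in a common direction suffices, and linearity alone does not (Propositions~\ref{prop:cross} and~\ref{prop:nec}).
\item For models whose dependence on $z$ is given by a known score, we give a convex algorithm whose bound has no empirical loss term (Theorem~\ref{thm:convex}).
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). For $d\ge4$ common features, the minimax target error exceeds $2\varepsilon$ by $\ell N^{-1/d}$ up to constant and logarithmic factors, where $\varepsilon$ is the error of the best model, $\ell$ is the Lipschitz constant of the models, and $N$ is the smaller sample size.
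\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} describes the problem and the algorithms. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are collected in the appendix.

\section{Related Work}\label{sec:related}
\subsection{Domain Adaptation}
The bounds of \citet{BenDavid}, \citet{Redko}, \citet{JDOT}, and \citet{Koc} concern domains with the same features. Each contains a term that depends on the target labels, such as a joint error or an entanglement term. For different feature spaces, \citet{Chang} and \citet{Kwon} obtain convergence rates, but they use labeled target data. To our knowledge, Eq.~\eqref{eq:AH} is the closest existing result for the unsupervised problem studied here.

The idea that monotonicity identifies a relation between variables that are never observed together comes from unlinked regression \citep{Carpentier,Balabdaoui}. In particular, \citet{Carpentier} match quantiles conditionally on common variables. These works assume a regression model and information about its noise. We allow arbitrary label noise and an unknown drift of the common features. The factors $2$ and $3$ that appear below have counterparts in agnostic density estimation \citep{Bousquet}.

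\subsection{Optimal Transport in Domain Adaptation}
\citet{OTDA} modeled domain shift as a transport map that preserves labels, and \citet{JDOT} added the label loss to the transport cost. A Lipschitz OT map can be estimated at the rate $N^{-1/d}$ in high dimension \citep{Deb,Manole}. Our Lemma~\ref{lem:transport} adapts the duality argument behind these results, which goes back to \citet{Gigli} and \citet{Chizat}, to suboptimal plans, labels, and inexact drift. Our training objective is a matching, or Fenchel--Young, loss \citep{Auer,Blondel}. It can also be read as a smoothed dual of a conditional OT problem, as in vector quantile regression \citep{Carlier}.

Lower bounds are known for estimating OT maps \citep{Hutter} and Wasserstein distances \citep{NilesWeed}. They do not directly apply here, since a learner that chooses between two classifiers need not estimate either object. We use the method of moment matching \citep{Lepski,WuYang} with a construction designed for label transfer.

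\section{Problem Formulation}\label{sec:problem}
\subsection{Optimal Transport for an Extended Feature Space}
The common features lie in $\Omega=[0,1]^d$, the extra features lie in an arbitrary measurable space $\Omega^e$, and the labels lie in a finite set $\cC\subset\R$. We draw two independent i.i.d.\ samples,
\[
(X_i',Y_i')\sim\cP_S\quad(i\le N_s),\qquad (X_j,Z_j,Y_j)\sim\cP_T\quad(j\le N_t),
\]
of which the labels $Y_j$ are not observed. Let $N=\min(N_s,N_t)$. A \emph{plan} is a nonnegative $N_s\times N_t$ matrix $\pi$ with row sums $1/N_s$ and column sums $1/N_t$. For a loss $\cL$ and a real-valued model $f$, we define
\begin{gather*}
\err_T(f)=\E\,\cL(Y,f(X,Z)),\qquad \herr_\pi(f)=\sum_{i,j}\pi_{ij}\cL(Y_i',f(X_j,Z_j)),\\
\gap(\pi)=\sum_{i,j}\pi_{ij}\|X_i'-X_j\|^2-\min_{\pi'}\sum_{i,j}\pi'_{ij}\|X_i'-X_j\|^2 .
\end{gather*}
Up to an additive constant, the discrete problem of \citet{AH} with balancing parameter $\alpha>0$ and model set $\cF$ is
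\begin{equation}
\min_{\pi,\ f\in\cF}\ \alpha\gap(\pi)+\herr_\pi(f).\label{eq:jdot}
\end{equation}
They solve it approximately by alternating between $\pi$ and $f$.

Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and $|\cC|$ and may change from line to line. Suprema of empirical processes are assumed measurable. For a confidence level $\delta\in(0,1)$, we write
\[
r_N=\begin{cases}N^{-1/4}&d\le3,\\ N^{-1/4}\sqrt{\ln(eN)}&d=4,\\ N^{-1/d}&d\ge5,\end{cases}
\qquad r=r_N+\Big(\frac{\ln(1/\delta)}{N}\Big)^{1/4}.
\]

\subsection{A Convex Algorithm for Binary Classification}
Let $\cC=\{0,1\}$ and $[t]=\min\{1,\max\{0,t\}\}$. We call $\cL(y,t)=|[y]-[t]|$ the \emph{clipped loss}. For this loss, $\err_T(f)$ is the misclassification probability of the rule that predicts $1$ with probability $[f]$. Thresholding at $1/2$ instead at most doubles the error.

For $\ell\ge1$, let $\cG_\ell$ be the set of $\ell$-Lipschitz functions $g:\Omega\to[-\ell,\ell]$. We consider the models $h(x,z)+g(x)$, where $h$ is a fixed measurable score and $g\in\cG_\ell$ is unknown. When $h$ is a multiple of a scalar $z$, these describe boundaries that are linear in the extra feature and have a known orientation. Put
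\[
\sigma(t)=[2t-\tfrac12],\qquad S(t)=\int_{-\infty}^t\sigma(u)\,du .
\]
\begin{algorithm}[ht]
\caption{One-step transport followed by convex training}\label{alg}
\begin{algorithmic}
\Require the two datasets, score $h$, Lipschitz constant $\ell$
\Ensure model $\hat f$
\State $\pi^0\gets\argmin_\pi\sum_{i,j}\pi_{ij}\|X_i'-X_j\|^2$
\State $\tilde y_j\gets N_t\sum_i\pi^0_{ij}Y_i'\quad(j=1,\dots,N_t)$
\State $\hat g\gets\argmin_{g\in\cG_\ell}\sum_j\{S(h(X_j,Z_j)+g(X_j))-\tilde y_j\,g(X_j)\}$
\State $\hat f\gets\sigma(h+\hat g)$
\end{algorithmic}
\end{algorithm}

The training step of Algorithm~\ref{alg} minimizes a convex piecewise quadratic function of the numbers $g_j=g(X_j)$ under the linear constraints $|g_j|\le\ell$ and $|g_j-g_{j'}|\le\ell\|X_j-X_{j'}\|$. A solution extends to $\Omega$ by truncating $\min_j\{g_j+\ell\|x-X_j\|\}$ to $[-\ell,\ell]$.

\section{Theoretical Analysis of the Algorithms}\label{sec:theory}
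We first introduce two quantities that describe when labels can be transferred. We then derive the learning bounds, and finally show that they are optimal.

\subsection{Conditions for Successful Adaptation}
The first quantity compares the two domains despite their different dimensions.

\begin{definition}[Drift Discrepancy]
For a convex function $\varphi:\R^d\to\R$ with conjugate $\varphi^*$, let $B_\varphi(x',x)=\varphi(x')+\varphi^*(x)-\langle x',x\rangle\ge0$. For $\kappa\ge1$, define
\[
D_\kappa=\inf\Big\{\sqrt{2\kappa\,\E B_\varphi(X',X)}+\Pr(Y'\ne Y)\Big\}.
\]
The infimum runs over convex $\varphi$ with $\kappa$-Lipschitz gradient and couplings of $(X',Y')\sim\cP_S$ with $(X,Z,Y)\sim\cP_T$ such that $B_\varphi(X',X)\le d$ almost surely.
\end{definition}

The choice $\varphi=\|\cdot\|^2/2$ gives $B_\varphi=\|x-x'\|^2/2\le d$, so $D_\kappa$ is always finite. If $(\nabla\varphi(X'),Y')$ has the law of $(X,Y)$ for some convex $\varphi$ with $\kappa$-Lipschitz gradient, then $D_\kappa=0$, however far the features have moved. This is the label-preserving transport model of \citet{OTDA}, imposed on the common features only.

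The second quantity measures the disagreement between two models that cannot be detected from the common features and the labels. Let $\Psi_\lambda$ be the set of functions $\psi:\Omega\times\cC\to[-\lambda,\lambda]$ that are $\lambda$-Lipschitz in the first argument.

\begin{definition}[Crossing Index]
For models $f,f_0$ and a function $\psi$, let
\begin{align*}
m_\psi(x,z)=\max_{y,y'\in\cC}\big\{&\cL(y,f(x,z))-\cL(y',f(x,z))-2\cL(y,f_0(x,z))\\
&+\psi(x,y)-\psi(x,y')\big\}.
\end{align*}
The crossing index is $\chi_\lambda(f,f_0)=\inf_{\psi\in\Psi_\lambda}N_t^{-1}\sum_jm_\psi(X_j,Z_j)$.
\end{definition}

For given $f$ and $f_0$, this is the value of a linear program that involves no observed or unobserved labels. We call $f$ and $f_0$ \emph{comonotone} if
\[
(f(x,z)-f(x,z'))\,(f_0(x,z)-f_0(x,z'))\ge0\qquad\text{for all }x,z,z'.
\]
This holds if, for each $x$, both are nondecreasing functions of a scalar $z$, or of the same scalar summary of a vector $z$.

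\begin{proposition}\label{prop:cross}
Let $f(\cdot,z)$ and $f_0(\cdot,z)$ be $\ell$-Lipschitz for all $z$, where $\ell\ge1$.
\begin{enumerate}
\item[(i)] Let $\cC=\{0,1\}$, and let $\cL$ be symmetric, be $k$-Lipschitz, and satisfy the triangle inequality. Put $\rho=\cL(0,1)$, $A(t)=\cL(0,t)-\cL(1,t)$, and $u=A\circ f-A\circ f_0$. For $\lambda\ge\max(4k\ell,2\rho)$,
\[
\chi_\lambda(f,f_0)\le\frac1{N_t}\sum_j\Big(\frac{\sup_zu(X_j,z)-\inf_zu(X_j,z)}2-\rho\Big)_+ .
\]
The right-hand side is zero if $A$ is monotone and $f,f_0$ are comonotone.
\item[(ii)] Let $\cC=\{0,\dots,m\}$ and $\cL(y,t)=|y-t|$. If $f,f_0$ are comonotone, then $\chi_\lambda(f,f_0)\le0$ for $\lambda\ge4m\ell$.
\end{enumerate}
\end{proposition}

For the clipped loss, part (i) says that the index is nonpositive when $[f]-[f_0]$ oscillates by at most $1$ in $z$. Beyond this value, every method pays a price that does not vanish with the sample size.

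\begin{proposition}\label{prop:nec}
Consider binary labels and the clipped loss. Suppose that $v=[f]-[f']$ satisfies $v(x,z)-v(x,z')=1+\beta$ for some $x,z,z'$ and $\beta>0$. For every learning method and all sample sizes, there are distributions with $D_1=0$ for which
\[
\E\err_T(\hat f)\ge2\min\{\err_T(f),\err_T(f')\}+\beta/2 .
\]
\end{proposition}

The models $f=z$ and $f'=1-z$ give $\beta=1$. Hence, linearity in the extra feature gives no distribution-free guarantee unless the orientation is known.

\subsection{Learning Bounds in the Target Domain}\label{sec:bound}
We keep the conditions of \citet{AH} on the kernel and the loss.
\begin{itemize}
\item The kernel $K$ on $\Omega\times\Omega^e$ is bounded by $\Lambda^2$ on the diagonal.
\item The model set $\cF$ is the ball of radius $a$ in the RKHS of $K$, or any subset of that ball.
\item The loss $\cL:\R^2\to[0,\infty)$ is symmetric, satisfies the triangle inequality, and is $k$-Lipschitz in each argument.
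\end{itemize}
Let $f_0$ be any fixed element of $\cF$, such as a minimizer of $\err_T$. We put $L_0=\max_{y\in\cC}\cL(0,y)$, $b=L_0+ka\Lambda$, and
\[
R=\frac{2ka\Lambda}{\sqrt{N_t}}+3b\sqrt{\frac{\ln(4/\delta)}{2N_t}},\qquad
\Delta(\pi)=\sqrt{\kappa\gap(\pi)}+2D_\kappa+C\sqrt\kappa\,r .
\]

\begin{theorem}\label{thm:main}
Let $\cP_S,\cP_T$ be arbitrary, $\kappa\ge1$, and $\delta\in(0,1)$. With probability at least $1-\delta$, for all plans $\pi$, all $f\in\cF$, and all $\lambda>0$,
\begin{align*}
\err_T(f)\le{}&\herr_\pi(f)+2\err_T(f_0)+R\\
&+\min\big\{\herr_\pi(f_0)-\err_T(f_0),\ \ \chi_\lambda(f,f_0)+\lambda\Delta(\pi)\big\}.
\end{align*}
\end{theorem}

We discuss the three parts of this bound in turn. The first line is that of Eq.~\eqref{eq:AH}, apart from the constants in the confidence term.

The first entry of the minimum is obtained by carrying out the triangle inequality argument of Aritake and Hino on the sample. Its proof applies to any way of attaching labels to the target points. If the labeled points are i.i.d.\ from $\cP_{\hat T}$, as they assume, Hoeffding's inequality bounds this entry by $\err_{\hat T}(f_0)-\err_T(f_0)$ plus a confidence term. This difference is exactly what they bound by $W(\cP_{\hat T},\cP_T)+kM\phi(\lambda)$. Thus, Eq.~\eqref{eq:AH} is recovered up to the constants in the confidence term.

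The second entry is the new part. It does not require the individual transferred labels to be correct, and its sampling error does not depend on the number of extra features. The quantity $\gap(\pi)$ is observable. It is at most $b/\alpha$ whenever $\pi$ minimizes Eq.~\eqref{eq:jdot} for a fixed $f\in\cF$, as comparison with $\pi^0$ shows. The theorem therefore covers every iterate of the alternating algorithm. For a global minimizer, the empirical loss can be bounded as well.

\begin{corollary}\label{cor:jdot}
Let $(\hat\pi,\hat f)$ solve Eq.~\eqref{eq:jdot} with $\alpha\ge b/2$. With probability at least $1-\delta$, for all $\lambda>0$,
\[
\err_T(\hat f)\le3\err_T(f_0)+\chi_\lambda(\hat f,f_0)+2R+bD_\kappa+C\Big\{\frac{\kappa\lambda^2}{\alpha}+\alpha\Big(\frac{D_\kappa^2}{\kappa}+r^2\Big)\Big\}.
\]
In particular, if $D_\kappa=0$, $\chi_\lambda(\hat f,f_0)\le0$, and $\alpha=\lambda\sqrt\kappa/r\ge b/2$, then
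\[
\err_T(\hat f)\le3\err_T(f_0)+2R+C\sqrt\kappa\,\lambda r .
\]
\end{corollary}

This suggests letting $\alpha$ grow like $1/r_N$. However, Eq.~\eqref{eq:jdot} is not convex, and its global minimizer may be hard to find. Algorithm~\ref{alg} avoids this difficulty and also improves the factor $3$.

\begin{theorem}\label{thm:convex}
Consider binary labels and the clipped loss. For arbitrary $\cP_S,\cP_T$, any $\kappa\ge1$, and any $\delta\in(0,1)$, the output of Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
\err_T(\hat f)\le2\min_{g\in\cG_\ell}\err_T(h+g)+16\,\ell D_\kappa+C\sqrt\kappa\,\ell r .
\]
\end{theorem}

When $D_\kappa=0$, the only term that does not tend to zero is twice the best error. The empirical loss, the Wasserstein distance, and the transfer Lipschitzness term of Eq.~\eqref{eq:AH} are all absent. No density or smoothness assumption is made on the distributions, and the algorithm does not use $\kappa$.

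\subsection{Optimality of the Learning Bounds}
Consider binary labels, the clipped loss, and $\Omega^e=\{-1,0,1\}$. Let $p=\lfloor\ell\rfloor$ and $g_p(x)=\operatorname{dist}(px_1,2\mathbb Z)$, where $x_1$ is the first coordinate of $x$. Define
\[
f^{(0)}(x,z)=z+g_p(x),\qquad f^{(1)}(x,z)=z+1-g_p(x).
\]
Let $\mathfrak P(\varepsilon,\ell)$ be the set of pairs $(\cP_S,\cP_T)$ with $D_3=0$ and $\min_\omega\err_T(f^{(\omega)})\le\varepsilon$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let $N$ be larger than a constant depending on $d$. For $0\le\varepsilon\le1/8$ and $1\le\ell\le(N/\ln N)^{1/d}$,
\[
2\varepsilon+\frac{c\,\ell N^{-1/d}}{(\ln N)^{1-1/d}}\ \le\ \inf_{\hat f}\sup_{\mathfrak P(\varepsilon,\ell)}\E\err_T(\hat f)\ \le\ 2\varepsilon+C\ell r_N ,
\]
where the infimum runs over all learning methods, possibly randomized. The upper bound is attained by Algorithm~\ref{alg} with $h=z$.
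\end{theorem}

For $d\ge4$, the factor $2$, the exponent $1/d$, the linear dependence on $\ell$, and the dependence on the smaller sample size in Theorem~\ref{thm:convex} are thus all optimal. For $\ell=1$, the two models are $z+x_1$ and $z+1-x_1$. They are comonotone and belong to the RKHS of an affine kernel. Taking $\varepsilon=0$, we see that the exponent in Corollary~\ref{cor:jdot} is optimal as well. In particular, for $d\ge3$, the actual error cannot in general decrease at the rate $N^{-1/2}$ that is displayed in Eq.~\eqref{eq:AH}.

The construction behind the lower bound places source points with alternating labels along lines, and the drift merges neighboring points in pairs. The pairings $(10)(10)\cdots$ and $(01)(01)\cdots$ look the same in the target domain, except that they deliver different labels to the ends of a line. Which pairing is used depends on the parity of an offset, and this parity is hidden by moment matching.

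\section{Examples}\label{sec:examples}
In both examples, $z$ is scalar, $D_\kappa=0$, and $\kappa$ and $\delta$ are fixed.

\subsection{Gaussian Kernel Models}
For the Gaussian kernel with bandwidth $s$, every function in the ball of radius $a$ is $(a/s)$-Lipschitz. Let $\cF$ consist of the functions in this ball that are nondecreasing in $z$, and use the clipped loss. By Proposition~\ref{prop:cross} and Corollary~\ref{cor:jdot}, a solution of Eq.~\eqref{eq:jdot} with $\alpha\asymp1/r_N$ has error $3\err_T(f_0)+O(r_N)$. The dependence on $z$ may be nonlinear and need not be known.

\subsection{A Boundary That Is Linear in the Extra Feature}
Let $Y=\mathbf 1\{Z+g_*(X)>0\}$ with $g_*\in\cG_{\ell_0}$, and suppose that $\Pr(|Z+g_*(X)|\le t)=O(t)$. The cosine boundary discussed by \citet{AH} has this form. Take $h=1/2+z/\tau$ and $\ell=\ell_0/\tau$ with $0<\tau\le1$. Then $\err_T(h+g_*/\tau)=O(\tau)$, and Theorem~\ref{thm:convex} with $\tau=\sqrt{r_N}$ gives $\err_T(\hat f)=O(\sqrt{r_N})$.

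The plan $\pi^0$ does not use the extra features. The expected fraction of wrong transferred labels is therefore at least $\E\min_y\Pr(Y=y\mid X)$, which is a positive constant when the classes overlap in $x$. Algorithm~\ref{alg} is consistent even though its training labels never become correct.

\section{Conclusion}\label{sec:conclusion}
We derived learning bounds for domain adaptation with extra features that account for both the transport step and the training step. The error is governed by a drift discrepancy and by the crossing of models along the extra features. For a known score, a convex algorithm attains the minimax error, with the exact leading factor.

Several questions remain. A logarithmic gap separates the upper and lower bounds for $d\ge4$, and we have not determined the rate for $d\le3$. For general comonotone model sets, we obtain the factor $3$ and no efficient algorithm. For sets that contain crossing models, such as a full RKHS ball, Theorem~\ref{thm:main} still holds, but Proposition~\ref{prop:nec} shows that success requires further assumptions on the distribution.

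\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{PROOFS}
\subsection{Preliminaries}
For an i.i.d.\ sample $V_1,\dots,V_n\sim P$ with empirical measure $P_n$ and independent random signs $\xi_i$, let $\mathfrak R_n(\cG)=\E\sup_{g\in\cG}n^{-1}\sum_i\xi_ig(V_i)$. We use the following standard results \citep{Mohri,Wainwright}.

\begin{theoremA}[Uniform deviations]\label{thm:rad}
\leavevmode
\begin{enumerate}
\item[(a)] If the functions in $\cG$ take values in an interval of length $b'$, then, with probability at least $1-\delta$,
$\sup_{g\in\cG}(P-P_n)g\le2\mathfrak R_n(\cG)+b'\sqrt{\ln(1/\delta)/(2n)}$.
\item[(b)] If $t\mapsto F(v,t)$ is $k$-Lipschitz for every $v$, then the class of functions $v\mapsto F(v,g(v))$, $g\in\cG$, has complexity at most $k\mathfrak R_n(\cG)$. The RKHS ball of Section~\ref{sec:bound} has complexity at most $a\Lambda/\sqrt n$.
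\item[(c)] Suppose that $\cG$ is bounded by $A_0$ and has sup-norm metric entropy at most $A_0\epsilon^{-\gamma}$ at every scale $\epsilon\le1$. Up to a factor depending on $A_0$ and $\gamma$, $\mathfrak R_n(\cG)$ is at most $n^{-1/2}$, $n^{-1/2}\ln(en)$, or $n^{-1/\gamma}$, according as $\gamma<2$, $\gamma=2$, or $\gamma>2$.
\end{enumerate}
\end{theoremA}

The classes $\Psi_1$ and $\cG_1$ satisfy (c) with $\gamma=d$. Let $\mathcal U$ be the class of functions on $\Omega\times\cC$ that are bounded by $d+1$ and are convex and $\sqrt d$-Lipschitz in the first argument. It satisfies (c) with $\gamma=d/2$ \citep{Bronshtein}. Consequently, for any $P$ on $\Omega\times\cC$ and any $n\ge N$, each of the inequalities
\begin{equation}
\sup_{u\in\mathcal U}|(P_n-P)u|\le Cr^2,\qquad \sup_{\psi\in\Psi_1}|(P_n-P)\psi|\le Cr\label{eq:dev}
\end{equation}
holds with probability at least $1-\delta/10$. In the second one, the left-hand side is at most $2$, so the confidence term can be replaced by a constant times its square root. Replacing $\delta$ by a fixed fraction of $\delta$ changes $r$ by at most a constant factor.

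\begin{theoremA}[{\citealp[Corollary 1]{Taylor}}]\label{thm:interp}
Given finitely many triples $(x_i,g_i,\varphi_i)\in\R^d\times\R^d\times\R$, there is a convex function $\varphi$ on $\R^d$ with $\kappa$-Lipschitz gradient, $\varphi(x_i)=\varphi_i$, and $\nabla\varphi(x_i)=g_i$ if and only if, for all $i,j$,
\[
\varphi_i-\varphi_j-\langle g_j,x_i-x_j\rangle\ge\|g_i-g_j\|^2/(2\kappa).
\]
\end{theoremA}

The next lemma shows that the transferred labels and the true labels give nearly the same averages when tested against Lipschitz functions of the common features.

\begin{lemma}\label{lem:transport}
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] For all plans $\pi$, all $\lambda>0$, and all $\psi\in\Psi_\lambda$,
\[
\sum_{i,j}\pi_{ij}\{\psi(X_j,Y_i')-\psi(X_j,Y_j)\}\le\lambda\Delta(\pi).
\]
\item[(ii)] For every $w\in[0,1]$, there is a plan $\pi$ with
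\[
\tfrac12\gap(\pi)+w\sum_{i,j}\pi_{ij}\mathbf 1\{Y_i'\ne Y_j\}\le\frac{D_\kappa^2}{2\kappa}+wD_\kappa+Cr^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\varphi$ and a coupling as in the definition of $D_\kappa$, and put $B=B_\varphi$, $\eta=\E B(X',X)$, and $\zeta=\Pr(Y'\ne Y)$. We choose them so close to the infimum that
\[
\sqrt{2\kappa\eta}+\zeta\le D_\kappa+1/N,\qquad 2\kappa\eta\le D_\kappa^2+1/N .
\]
The terms $1/N$ will be absorbed into $Cr$ and $Cr^2$.

Suppose that $B(x',x)\le d$ and $B(\bar x',\bar x)\le d$. Since $B(\bar x',x)\ge0$, we have $\varphi(x')-\varphi(\bar x')\le d+\langle x'-\bar x',x\rangle\le2d$. Similarly, $\varphi^*(x)-\varphi^*(\bar x)\le2d$. Thus, each of $\varphi(X')$ and $\varphi^*(X)$ lies almost surely in an interval of length $2d$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
\begin{equation}
G:=\frac1{N_s}\sum_i\varphi(X_i')+\frac1{N_t}\sum_j\varphi^*(X_j)\le\E\langle X',X\rangle+\eta+Cr^2.\label{eq:G}
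\end{equation}
Let $T$ be $\nabla\varphi$ followed by the projection onto $\Omega$. We work on the event where Eq.~\eqref{eq:G} holds, both parts of Eq.~\eqref{eq:dev} hold for the sample $(X_j,Y_j)$, the first part holds for $(X_i',Y_i')$, and the second part holds for $(TX_i',Y_i')$.

Let $c_w(x',y';x,y)=\langle x',x\rangle-w\mathbf 1\{y'\ne y\}\in[-1,d]$, and let $M_w$ be the maximum of $\sum_{i,j}\pi_{ij}c_w(X_i',Y_i';X_j,Y_j)$ over all plans. By linear programming duality, $M_w=N_s^{-1}\sum_iu_i+N_t^{-1}\sum_jv_j$ for some numbers with $u_i+v_j\ge c_w(X_i',Y_i';X_j,Y_j)$. We may normalize them so that $\min_iu_i=0$. Define
\begin{align*}
v(x,y)&=\max_i\{c_w(X_i',Y_i';x,y)-u_i\},\\
u(x',y')&=\max_{(x,y)\in\Omega\times\cC}\{c_w(x',y';x,y)-v(x,y)\}.
\end{align*}
Then $u,v\in\mathcal U$, $u(X_i',Y_i')\le u_i$, $v(X_j,Y_j)\le v_j$, and $u+v\ge c_w$ everywhere. Equation~\eqref{eq:dev} gives
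\[
M_w\ge\E u(X',Y')+\E v(X,Y)-Cr^2\ge\E\langle X',X\rangle-w\zeta-Cr^2 .
\]
Together with Eq.~\eqref{eq:G}, this yields
\begin{equation}
G-M_w\le\eta+w\zeta+Cr^2\qquad\text{for all }w\in[0,1].\label{eq:GM}
\end{equation}

Expanding the squares shows that $\frac12\gap(\pi)=M_0-\sum_{i,j}\pi_{ij}\langle X_i',X_j\rangle$. For a plan that attains $M_w$, the left-hand side of (ii) is therefore $M_0-M_w$. Since $B\ge0$ implies $M_0\le G$, part (ii) follows from Eq.~\eqref{eq:GM}.

For part (i), we have $\varphi(x'+e)\le\varphi(x')+\langle\nabla\varphi(x'),e\rangle+\kappa\|e\|^2/2$ for every vector $e$. Inserting this into $\varphi^*(x)\ge\langle x,x'+e\rangle-\varphi(x'+e)$ with $e=(x-\nabla\varphi(x'))/\kappa$, we obtain, for $x\in\Omega$,
\begin{equation}
\|x-Tx'\|^2\le\|x-\nabla\varphi(x')\|^2\le2\kappa B(x',x).\label{eq:B}
\end{equation}
Moreover, $\sum_{i,j}\pi_{ij}B(X_i',X_j)=G-M_0+\frac12\gap(\pi)$. Equation~\eqref{eq:GM} and the Cauchy--Schwarz inequality give
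\[
\sum_{i,j}\pi_{ij}\|X_j-TX_i'\|\le\sqrt{\kappa\gap(\pi)}+\sqrt{2\kappa\eta}+C\sqrt\kappa\,r .
\]
By homogeneity, we may take $\lambda=1$. The last display bounds the cost of replacing $\psi(X_j,Y_i')$ by $\psi(TX_i',Y_i')$ in (i). What remains is
\begin{align*}
\frac1{N_s}\sum_i\psi(TX_i',Y_i')-\frac1{N_t}\sum_j\psi(X_j,Y_j)
&\le\E\{\psi(TX',Y')-\psi(X,Y)\}+Cr\\
&\le\sqrt{2\kappa\eta}+2\zeta+Cr,
\end{align*}
where we used Eqs.~\eqref{eq:dev} and \eqref{eq:B}. Adding the two bounds proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:jdot}}
Write $f_j=f(X_j,Z_j)$, $f_{0j}=f_0(X_j,Z_j)$, and $\overline{\err}(f)=N_t^{-1}\sum_j\cL(Y_j,f_j)$. Since $|f|\le a\Lambda$, we have $0\le\cL(y,f)\le b$ for $y\in\cC$, and hence $0\le\cL(f,f_0)\le2b$. By Theorem~\ref{thm:rad}(a), (b), and Hoeffding's inequality, each of the following holds with probability at least $1-\delta/4$, the first two uniformly over $f\in\cF$:
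\begin{align}
\E\,\cL(f,f_0)&\le N_t^{-1}\textstyle\sum_j\cL(f_j,f_{0j})+R,\label{eq:e1}\\
\err_T(f)-2\err_T(f_0)&\le\overline{\err}(f)-2\,\overline{\err}(f_0)+R,\label{eq:e2}\\
\overline{\err}(f_0)&\le\err_T(f_0)+R.\label{eq:e3}
\end{align}
These events involve only the i.i.d.\ target sample. We intersect them with the event of Lemma~\ref{lem:transport} at level $\delta/4$.

By the triangle inequality, $\err_T(f)\le\err_T(f_0)+\E\,\cL(f,f_0)$ and $N_t^{-1}\sum_j\cL(f_j,f_{0j})\le\herr_\pi(f)+\herr_\pi(f_0)$. With Eq.~\eqref{eq:e1}, this proves the bound with the first entry of the minimum.

Next, for $\psi\in\Psi_\lambda$, the definition of $m_\psi$ with $y=Y_j$ and $y'=Y_i'$ gives
\[
\cL(Y_j,f_j)-2\cL(Y_j,f_{0j})\le\cL(Y_i',f_j)+m_\psi(X_j,Z_j)+\psi(X_j,Y_i')-\psi(X_j,Y_j).
\]
We sum against $\pi_{ij}$, apply Lemma~\ref{lem:transport}(i), and take the infimum over $\psi$. The result is
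\[
\overline{\err}(f)-2\,\overline{\err}(f_0)\le\herr_\pi(f)+\chi_\lambda(f,f_0)+\lambda\Delta(\pi).
\]
Equation~\eqref{eq:e2} completes the proof of Theorem~\ref{thm:main}.

For the corollary, let $\pi$ be the plan of Lemma~\ref{lem:transport}(ii) with $w=b/(2\alpha)\le1$. We have $\herr_\pi(f_0)\le\overline{\err}(f_0)+b\sum_{i,j}\pi_{ij}\mathbf 1\{Y_i'\ne Y_j\}$. Comparing $(\hat\pi,\hat f)$ with $(\pi,f_0)$ and using Eq.~\eqref{eq:e3}, we get
\[
\alpha\gap(\hat\pi)+\herr_{\hat\pi}(\hat f)\le\err_T(f_0)+R+\alpha D_\kappa^2/\kappa+bD_\kappa+C\alpha r^2 .
\]
The arithmetic--geometric mean inequality, applied to each term of $\Delta$, gives
\[
\lambda\Delta(\hat\pi)\le\alpha\gap(\hat\pi)+C\{\kappa\lambda^2/\alpha+\alpha(D_\kappa^2/\kappa+r^2)\}.
\]
Substituting both inequalities into Theorem~\ref{thm:main} proves the corollary.\qed

\subsection{Proof of Propositions~\ref{prop:cross} and~\ref{prop:nec}}
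For Proposition~\ref{prop:cross}(i), the function $A$ is $2k$-Lipschitz, and the triangle inequality gives
\[
|A(t)|\le\rho,\qquad 2\cL(0,t)\ge\rho+A(t),\qquad 2\cL(1,t)\ge\rho-A(t).
\]
Let $s(x)=\frac12\{\sup_zu(x,z)+\inf_zu(x,z)\}$ and $\psi(x,y)=y\,s(x)$. The function $s$ is $4k\ell$-Lipschitz and bounded by $2\rho$, so $\psi\in\Psi_\lambda$. The expression maximized in $m_\psi$ is at most $0$ when $y=y'$, at most $u-s-\rho$ when $(y,y')=(0,1)$, and at most $s-u-\rho$ when $(y,y')=(1,0)$. Hence, $m_\psi\le(|u-s|-\rho)_+$, which gives the stated bound. If $A$ is monotone and the models are comonotone, then $u(x,z)-u(x,z')$ is the difference of the increments of $A\circ f$ and $A\circ f_0$. These increments have a nonnegative product and modulus at most $2\rho$. Thus, $u(x,\cdot)$ oscillates by at most $2\rho$, and $m_\psi\le0$ everywhere.

For part (ii), we use the identity
\[
|y-t|=\sum_{i=0}^{m-1}\big|[y-i]-[t-i]\big|+\operatorname{dist}(t,[0,m]),\qquad y\in\cC .
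\]
Apply the construction of part (i) to the clipped loss and the models $f-i$ and $f_0-i$, and let $s_i$ be the resulting function. Then $\psi(x,y)=\sum_i[y-i]s_i(x)$ belongs to $\Psi_{4m\ell}$. In the expression maximized in $m_\psi$, each $i$ contributes at most $0$, the two distance terms for $f$ cancel, and the distance term for $f_0$ has a negative sign. Hence, $m_\psi\le0$.

For Proposition~\ref{prop:nec}, let the source feature equal $x$ and have a uniformly random label. Let the target features be uniform on $\{(x,z),(x,z')\}$. These two points have the labels $(1,0)$ in problem I and $(0,1)$ in problem II. Both problems have $D_1=0$ and the same law of the observed data. The two errors of any model sum to $1$, whereas
\[
\err_{\rm I}(f)+\err_{\rm II}(f')=\tfrac12\{2-v(x,z)+v(x,z')\}=\tfrac12(1-\beta).
\]
The quantities $\E\err_{\rm I}(\hat f)-2\err_{\rm I}(f)$ and $\E\err_{\rm II}(\hat f)-2\err_{\rm II}(f')$ therefore sum to $\beta$, and one of them is at least $\beta/2$.\qed

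\subsection{Proof of Theorem~\ref{thm:convex}}
We begin with a pointwise inequality. For $t,u\in\R$ and $y\in\{0,1\}$, let $s$ be the truncation of $4u$ to $[-1,1]$. Then
\begin{equation}
|y-\sigma(t+u)|\le2\,|y-[t]|+s\,\{\sigma(t+u)-y\}.\label{eq:point}
\end{equation}
Since $\sigma(1-t)=1-\sigma(t)$, this inequality is invariant under $(t,u,y)\mapsto(1-t,-u,1-y)$. We may therefore take $y=0$. With $q=(1-s)/2\in[0,1]$, the claim becomes $q\,\sigma(t+u)\le[t]$. If $u\ge1/4$, then $q=0$. Otherwise, $u\le s/4$, so $\sigma(t+u)\le[2t-q]$. The inequality $q[2t-q]\le[t]$ is clear for $t\le0$ and for $t\ge1$. For $0<t<1$, it follows from $q(2t-q)\le t^2\le t$. This proves Eq.~\eqref{eq:point}.

Let $g_0$ minimize $\err_T(h+g)$ over the compact set $\cG_\ell$, and let $s(x)$ be the truncation of $4(\hat g(x)-g_0(x))$ to $[-1,1]$. The function
\[
\hat g-s/4=\operatorname{median}\{\hat g-\tfrac14,\ g_0,\ \hat g+\tfrac14\}
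\]
is $\ell$-Lipschitz, being a median of $\ell$-Lipschitz functions. It also lies between $\hat g$ and $g_0$, so it belongs to the convex set $\cG_\ell$. The derivative of the training objective at $\hat g$ in the direction $-s$ is consequently nonnegative, that is,
\begin{equation}
\sum_js(X_j)\{\hat f(X_j,Z_j)-\tilde y_j\}\le0.\label{eq:foc}
\end{equation}
The function $\psi(x,y)=y\,s(x)$ belongs to $\Psi_{8\ell}$, and $\gap(\pi^0)=0$. By Lemma~\ref{lem:transport}(i), with probability at least $1-\delta/2$,
\begin{equation}
\frac1{N_t}\sum_js(X_j)(\tilde y_j-Y_j)\le16\,\ell D_\kappa+C\sqrt\kappa\,\ell r.\label{eq:lab}
\end{equation}
We apply Eq.~\eqref{eq:point} at each target point with $t=h+g_0$, $u=\hat g-g_0$, and $y=Y_j$. Averaging and using Eqs.~\eqref{eq:foc} and \eqref{eq:lab}, we obtain
\[
\overline{\err}(\hat f)-2\,\overline{\err}(h+g_0)\le16\,\ell D_\kappa+C\sqrt\kappa\,\ell r .
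\]
Finally, the functions $|y-\sigma(h+g)|-2|y-[h+g_0]|$ with $g\in\cG_\ell$ take values in $[-2,1]$. By Theorem~\ref{thm:rad}(b) and (c), their complexity is at most $2\ell\,\mathfrak R_{N_t}(\cG_1)\le C\ell r_N$. As in Eq.~\eqref{eq:dev}, with probability at least $1-\delta/2$, replacing $\overline{\err}$ by $\err_T$ in the last display costs at most $C\ell r$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Since $g_p$ and $1-g_p$ belong to $\cG_\ell$, the upper bound follows by integrating the tail bound of Theorem~\ref{thm:convex}. We prove the lower bound in five steps.

\paragraph{Step 1: Geometry.} Put
\[
m=(N/\ln N)^{1/d},\qquad J=2\lceil\ln N\rceil,\qquad Q=\lceil8m/p\rceil,\qquad\tau=\frac1{2Qp}.
\]
Since $p\le m$, we have $Q\le9m/p$. We take $N$ large enough that $J\ge8$. Write points of $\Omega$ as $x=(t,\gamma)$ with $t=x_1$, and let $\Gamma=(8\tau\mathbb Z\cap[0,1])^{d-1}$.

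A \emph{chain} is a segment $[2i/p,(2i+1)/p]\times\{\gamma\}\subset\Omega$, where $i$ is an integer and $\gamma\in\Gamma\setminus\{0\}$. Along a chain, $g_p$ increases from $0$ to $1$. We divide each chain into $Q$ equal \emph{cells}, and each cell into two \emph{links} of length $\tau$. The endpoints of the links are called \emph{hubs}, so each cell contains three hubs. We have $1/(8\tau)=Qp/4\ge2m$ and $|\Gamma|\ge(8\tau)^{1-d}\ge2$. The total number of cells therefore satisfies
\begin{equation}
n=Q\lceil p/2\rceil(|\Gamma|-1)\ge(8\tau)^{-d}\ge4N/\ln N\ge e^2N/J.\label{eq:cells}
\end{equation}

\paragraph{Step 2: The drift.} Identify a link with $[0,\tau]$, and let $t_i=i\tau/(3J+1)$ for $0\le i\le3J+1$. For $\theta\in\{0,\dots,J\}$, let $T_\theta$ interpolate linearly between the values
\[
T_\theta(t_i)=\begin{cases}0&i\le\theta,\\ l\tau/(J+1)&i\in\{\theta+2l-1,\theta+2l\},\ 1\le l\le J,\\ \tau&i>\theta+2J.\end{cases}
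\]
This map fixes $0$ and $\tau$, is nondecreasing, and has slope at most $(3J+1)/(J+1)<3$. It also satisfies $T_{J-\theta}(t)=\tau-T_\theta(\tau-t)$.

Give each cell its own parameter $\theta$. Use $T_\theta$ on its first link and $T_{J-\theta}$ on its second link, and use the identity outside the chains. On the line $\R\times\{\gamma\}$ with $\gamma\in\Gamma$, this defines a nondecreasing $3$-Lipschitz map $t\mapsto t+v_\gamma(t)$ with $|v_\gamma|\le\tau$. By the symmetry just noted, $v_\gamma$ integrates to zero over each cell. Hence, $V_\gamma(t)=\int_0^tv_\gamma$ satisfies $|V_\gamma|\le\tau^2$.

At the origin and at all the points $t_i$ of all the links, prescribe the value $\|x\|^2/2+V_\gamma(t)$ and the gradient $(t+v_\gamma(t),\gamma)$. We check the condition of Theorem~\ref{thm:interp} with $\kappa=3$. For two points on the same line, it holds because $t^2/2+V_\gamma(t)$ is convex with a $3$-Lipschitz derivative. Two points $(t,\gamma)$ and $(t',\gamma')$ on different lines are at a distance $\varrho\ge8\tau$. The left-hand side of the condition is then
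\[
\frac{\varrho^2}2+V_\gamma(t)-V_{\gamma'}(t')-v_{\gamma'}(t')(t-t')\ge\frac{\varrho^2}2-2\tau^2-\tau\varrho\ge\frac{33}{96}\varrho^2,
\]
and the right-hand side is at most $(\varrho+2\tau)^2/6\le\frac{25}{96}\varrho^2$. Thus, for every choice of the parameters, the prescribed gradients belong to a convex function $\varphi$ with $3$-Lipschitz gradient.

\paragraph{Step 3: The distributions.} Fix $\omega\in\{0,1\}$, and suppose that all the cell parameters are congruent to $\omega$ modulo $2$. Since $J$ is even, so is each $J-\theta$. We first define unnormalized masses.

In the source, place a unit mass at each of the points $t_1,\dots,t_{3J}$ of every link, with label $1$ for odd $i$ and label $0$ for even $i$. For a hub $H$, let $n_H\in[0,2J]$ be the number of these unit masses that $\nabla\varphi$ sends to $H$. This number is an affine function of the parameters of the cells containing $H$, and its sum over the hubs of a chain is $2QJ$. At $H$, place the source mass
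\[
m_H=\begin{cases}2J&\text{if }N_t\le N_s,\\ 2J-n_H&\text{if }N_s<N_t,\end{cases}
\]
divided equally between the two labels. The mass of a chain is $10QJ+2J$ in the first case and $8QJ+2J$ in the second. It does not depend on the parameters, and it lies between $8QJ$ and $12QJ$.

The target measure of $(x,y)$ is the image of the source under $(x,y)\mapsto(\nabla\varphi(x),y)$. Each target point inside a link receives one unit of each label. A hub has mass $\mu_H=m_H+n_H\in[2J,4J]$. The excess of label $1$ over label $0$ that a link sends to its left hub is $\omega$, and the excess that it sends to its right hub is $-\omega$. The interior hubs of a chain are therefore balanced, its first hub has excess $\omega$, and its last hub has excess $-\omega$.

We set $z=2y-1$, with two exceptions in each chain. At the first hub, a mass $1/2$ with label $\omega$ gets $z=0$. At the last hub, a mass $1/2$ with label $1-\omega$ gets $z=0$. Then $f^{(\omega)}$ has zero loss, and the observable target masses are
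\begin{center}
\begin{tabular}{lccc}
\hline
location&$z=-1$&$z=0$&$z=1$\\
\hline
target point inside a link&$1$&$0$&$1$\\
interior hub&$\mu_H/2$&$0$&$\mu_H/2$\\
first hub&$(\mu_H-1)/2$&$1/2$&$\mu_H/2$\\
last hub&$\mu_H/2$&$1/2$&$(\mu_H-1)/2$\\
\hline
\end{tabular}
\end{center}
Neither the locations nor these formulas involve $\omega$. Rescale both measures to total mass $1/2$. The points with $z=0$ then have total probability $q\ge1/(24QJ)$.

The remaining mass $1/2$ is placed at the origin, which is fixed by $\nabla\varphi$ and lies on no chain. In the source, each label gets mass $1/4$ there. In the target, $z=0$ gets mass $2\varepsilon$ with label $\omega$, and each of $z=\pm1$ gets mass $1/4-\varepsilon$. The latter have the label $(1+z)/2$, except that a mass $\varepsilon$ at $z=2\omega-1$ has the label $1-\omega$. This is possible because $\varepsilon\le1/8$. Each label again has mass $1/4$, so $D_3=0$. Moreover, $\err_T(f^{(\omega)})=\varepsilon$. All the pairs constructed in this way belong to $\mathfrak P(\varepsilon,\ell)$.

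\paragraph{Step 4: The parity is hidden.} Given $\omega$, draw the cell parameters independently with
\[
\Pr(\theta=i)=2^{1-J}\tbinom Ji\qquad\text{for }i\equiv\omega\pmod 2 .
\]
Since $\sum_i(-1)^i\binom Jii^l=0$ for $0\le l<J$, the two priors have the same moments of order less than $J$. Let $\mathbb P_\omega$ be the resulting law of the observed data.

By the choice of $m_H$, only one of the two observed samples has a law that depends on the parameters, and this sample has size $N$. The probability of any given data sequence is a product of affine functions of the parameters, and the formula is the same for both values of $\omega$. Its degree in the parameter of a cell is at most the number of points of this sample that fall on the three hubs of the cell. Let $E$ be the set of data sequences for which all these numbers are less than $J$. By independence and moment matching, $\mathbb P_0$ and $\mathbb P_1$ agree at every sequence in $E$.

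For any parameter values, the three hubs of a cell have probability at most $12J/(2\cdot8Jn)\le1/n$. A union bound and Eq.~\eqref{eq:cells} give
\[
\mathbb P_\omega(E^c)\le n\binom NJn^{-J}\le\frac{eN}{J}\Big(\frac{eN}{Jn}\Big)^{J-1}\le\frac{e^2}{J}Ne^{-J}\le\frac1N .
\]

\paragraph{Step 5: The error.} Let $e_\omega(f)\le\err_T(f)$ be the part of the target error that is incurred at the origin and at the hubs with $z=0$. It depends on the parameters only through $\omega$. The points with $z=0$ have total mass $q+2\varepsilon$ and opposite labels for the two values of $\omega$. At the origin, each of $z=\pm1$ carries a mass of at least $\varepsilon$ with label $0$ under one value of $\omega$, and a mass of at least $\varepsilon$ with label $1$ under the other. Since $\cL(0,t)+\cL(1,t)=1$, every model satisfies $e_0(f)+e_1(f)\ge4\varepsilon+q$. Hence, for every learning method,
\[
\sup_{\mathfrak P(\varepsilon,\ell)}\E\err_T(\hat f)\ge\frac12\sum_{\omega}\E_{\mathbb P_\omega}\big[e_\omega(\hat f)\mathbf 1_E\big]\ge\frac{4\varepsilon+q}{2}\Big(1-\frac1N\Big)\ge2\varepsilon+\frac q2-\frac1N .
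\]
Finally, $q\ge p/(216\,mJ)\ge c\,\ell N^{-1/d}(\ln N)^{1/d-1}$. Since $d\ge2$, we have $1/N\le q/4$ for large $N$, and the lower bound follows.\qed

\begin{thebibliography}{99}\small
\bibitem[Aritake and Hino(2022)]{AH} Aritake, T. and Hino, H. (2022). Unsupervised domain adaptation for extra features in the target domain using optimal transport. arXiv:2209.04594.
\bibitem[Auer et~al.(1995)]{Auer} Auer, P., Herbster, M., and Warmuth, M.~K. (1995). Exponentially many local minima for single neurons. In \emph{NeurIPS}.
\bibitem[Balabdaoui et~al.(2021)]{Balabdaoui} Balabdaoui, F., Doss, C.~R., and Durot, C. (2021). Unlinked monotone regression. \emph{J. Mach. Learn. Res.}, 22.
\bibitem[Ben-David et~al.(2010)]{BenDavid} Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., and Vaughan, J.~W. (2010). A theory of learning from different domains. \emph{Mach. Learn.}, 79.
\bibitem[Blondel et~al.(2020)]{Blondel} Blondel, M., Martins, A.~F.~T., and Niculae, V. (2020). Learning with Fenchel--Young losses. \emph{J. Mach. Learn. Res.}, 21.
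\bibitem[Bousquet et~al.(2019)]{Bousquet} Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. In \emph{COLT}.
\bibitem[Bronshtein(1976)]{Bronshtein} Bronshtein, E.~M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17.
\bibitem[Carlier et~al.(2016)]{Carlier} Carlier, G., Chernozhukov, V., and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. \emph{Ann. Statist.}, 44.
\bibitem[Carpentier and Schl\"uter(2016)]{Carpentier} Carpentier, A. and Schl\"uter, T. (2016). Learning relationships between data obtained independently. In \emph{AISTATS}.
\bibitem[Chang et~al.(2024)]{Chang} Chang, J.~H., Russo, M., and Paul, S. (2024). Heterogeneous transfer learning for high dimensional regression with feature mismatch. Preprint.
\bibitem[Chizat et~al.(2020)]{Chizat} Chizat, L., Roussillon, P., L\'eger, F., Vialard, F.-X., and Peyr\'e, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. In \emph{NeurIPS}.
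\bibitem[Courty et~al.(2017a)]{JDOT} Courty, N., Flamary, R., Habrard, A., and Rakotomamonjy, A. (2017a). Joint distribution optimal transportation for domain adaptation. In \emph{NeurIPS}.
\bibitem[Courty et~al.(2017b)]{OTDA} Courty, N., Flamary, R., Tuia, D., and Rakotomamonjy, A. (2017b). Optimal transport for domain adaptation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 39.
\bibitem[Deb et~al.(2021)]{Deb} Deb, N., Ghosal, P., and Sen, B. (2021). Rates of estimation of optimal transport maps using plug-in estimators via barycentric projections. In \emph{NeurIPS}.
\bibitem[Gigli(2011)]{Gigli} Gigli, N. (2011). On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54.
\bibitem[H\"utter and Rigollet(2021)]{Hutter} H\"utter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49.
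\bibitem[Ko\c{c} et~al.(2025)]{Koc} Ko\c{c}, O., Soen, A., Chiang, C.-K., and Sugiyama, M. (2025). Domain adaptation and entanglement: an optimal transport perspective. In \emph{AISTATS}.
\bibitem[Kwon and Ham(2026)]{Kwon} Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.
\bibitem[Lepski et~al.(1999)]{Lepski} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113.
\bibitem[Manole et~al.(2024)]{Manole} Manole, T., Balakrishnan, S., Niles-Weed, J., and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52.
\bibitem[Mohri et~al.(2018)]{Mohri} Mohri, M., Rostamizadeh, A., and Talwalkar, A. (2018). \emph{Foundations of Machine Learning}, 2nd edition. MIT Press.
\bibitem[Niles-Weed and Rigollet(2022)]{NilesWeed} Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28.
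\bibitem[Redko et~al.(2017)]{Redko} Redko, I., Habrard, A., and Sebban, M. (2017). Theoretical analysis of domain adaptation with optimal transport. In \emph{ECML PKDD}.
\bibitem[Taylor et~al.(2017)]{Taylor} Taylor, A.~B., Hendrickx, J.~M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161.
\bibitem[Wainwright(2019)]{Wainwright} Wainwright, M.~J. (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.
\bibitem[Wu and Yang(2016)]{WuYang} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62.
\end{thebibliography}
\end{document}
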